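\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tp}{^{\mathrm t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\tA}{\widetilde A}
\newcommand{\tth}{\tilde\theta_n}
\newcommand{\nn}[1]{\lVert#1\rVert}
\newcommand{\nw}[1]{\lVert#1\rVert_{\mathcal W}}
\newcommand{\toind}{\xrightarrow{\ \mathrm d\ }}
\DeclareMathOperator{\tr}{tr}
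\DeclareMathOperator{\Var}{Var}

\title{Truncated-ML covariance parameter estimators without decay conditions:
asymptotic normality, an exact bias criterion and bias removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated-ML estimators, introduced by Furrer and Hediger, maximize a Gaussian
likelihood in which the covariance function is replaced by a functional
approximation. Their increasing-domain theory assumes compact support and three
derivatives in the parameter, and the case of unbounded support was left open.
We prove consistency and asymptotic normality with one H\"older continuous
derivative and with no rate of decay of the correlations. The normal limit is
centered at a deterministic Kullback-Leibler minimizer. Centering at the true
parameter, as originally stated, can fail even for compact supports, and we give
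a necessary and sufficient condition for it. We then construct a corrected
estimator which is asymptotically equivalent to the exact ML estimator, however
slowly the approximation converges, and which uses a vanishing fraction of the
columns of the exact covariance matrix. The results cover generalized Wendland
functions of every positive smoothness, with sharp thresholds for nugget effects
and linear interpolation, and generalized Cauchy functions with every tail
exponent.\\[2mm]
\emph{Keywords:} Gaussian random fields, covariance approximations, long-range
dependence, asymptotic normality, asymptotic bias, estimating equations.
\end{abstract}

\section{Introduction}

\subsection{On increasing-domain asymptotics and the decay of correlations}

The increasing-domain theory of maximum likelihood (ML) estimators for spatial
covariance parameters goes back to \cite{MM}. For a randomly perturbed grid in
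$\R^d$, consistency and asymptotic normality are proved in \cite{B14} when the
covariance function and its first three derivatives in the parameter are of order
$\nn{s}^{-d-1}$ at large lags $s$. Exponents larger than $d$ are treated in
\cite{B21}. The decay serves to keep the largest eigenvalues of the covariance
matrices bounded. For regularly sampled time series, exact ML estimation is also
understood under long memory (\cite{Da}, \cite{LRR}, \cite{TYZ}). That theory
rests on a Toeplitz structure, which a perturbed grid does not have.

\subsection{Covariance approximations}

A covariance function $c_\theta$ may be expensive to evaluate, or it may lead to
ill-conditioned matrices. One then works with a surrogate $\tilde c_{n,\theta}$,
such as an interpolant of $c_\theta$, or $c_\theta$ plus a small nugget effect.
The surrogate need not be positive-definite. Furrer and Hediger \cite{FH} defined
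a truncated likelihood for this situation, with an associated estimator $\tth$.
They assume that $c_\theta$ and $\tilde c_{n,\theta}$ vanish outside a fixed ball,
and that $\tilde c_{n,\theta}\to c_\theta$ uniformly, together with three
derivatives in $\theta$. Their Theorems 5.2 and 5.4 (we follow the arXiv text)
assert that $\tth$ is consistent and that
\begin{equation}\label{eq:target}
 n^{1/2}(\tth-\theta_0)\toind\mathcal N(0,\Lambda^{-1}),
\end{equation}
where $\Lambda$ is the limiting Fisher information per observation. In their
Section 8 they ask whether compact support can be dispensed with.

Two other lines of work are close to this one. For tapering with a growing range,
consistency is shown in \cite{FBD} under a decay exponent larger than $d$. For
abstract approximate likelihoods, \cite{Og} and \cite{GHOW} show that a regular ML
estimator keeps its limit law if the error in the averaged score is
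$o_\PP(n^{-1/2})$, uniformly near $\theta_0$.

\subsection{Motivation}\label{sec:motivation}

The hypotheses of \cite{FH} contain no rate of approximation, and for this reason
they do not imply \eqref{eq:target}. Let $c$ be a Wendland covariance function and
put
\[
 \Theta=[1,3],\quad\theta_0=2,\quad c_\theta=\theta c,\quad
 \tilde c_{n,\theta}=(1+n^{-1/4})\theta c .
\]
All hypotheses of \cite[Theorem 5.4]{FH} hold. With probability tending to one,
however, $\tth=\hat\theta_n/(1+n^{-1/4})$, where $\hat\theta_n$ is the ML
estimator. Hence $n^{1/2}(\tth-\theta_0)\to-\infty$ in probability. The gap in the
proof is that $\tth$ is treated as a zero of the centered score, whereas it is a
zero of the score itself. This leads to three questions.
\begin{itemize}
\item What is the limit law of $\tth$, and how much decay and smoothness does it
require?
\item For exactly which approximations does \eqref{eq:target} hold?
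\item Can \eqref{eq:target} be restored when the approximation converges slowly?
\end{itemize}

\subsection{Framework and contribution}

We keep the sampling scheme and the identifiability conditions of \cite{FH}, but
we measure derivatives and approximation errors relative to the spectral density
of the model. For an interior point $\theta_0$, our assumptions follow from those
of \cite{FH}. They involve one derivative in $\theta$ and no rate of decay, so the
covariance matrices may have unbounded spectral norm.

Theorem~\ref{thm:cons} gives consistency. Theorem~\ref{thm:main} shows that $\tth$
has the same first-order fluctuations as $\hat\theta_n$, around a deterministic
point $\theta_n^*$. It also shows that \eqref{eq:target} holds if and only if
$n^{1/2}b_n\to0$, for an explicit deterministic vector $b_n$. If the first
derivatives are Lipschitz in $\theta$, as they are in \cite{FH}, these statements
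need no rate of approximation. Theorem~\ref{thm:corr} gives a corrected estimator
which satisfies \eqref{eq:target} at every rate of approximation.

For generalized Wendland functions, the restriction $\kappa>4$ of \cite{FH}
becomes $\kappa>0$. A nugget effect preserves \eqref{eq:target} exactly when it is
$o(n^{-1/2})$. If $\nu+\kappa\ge2$, linear interpolation preserves it for a mesh
$h_n=o(n^{-1/4})$, and this cannot be improved in general. On a smoothly perturbed
grid the same mesh suffices when distances are merely rounded, although the error
is then of order $h_n$ instead of $h_n^2$.

Several ingredients are known. Centering at a Kullback-Leibler minimizer is the
usual device for misspecified models (\cite{Wh}, and \cite{B18} for random
fields). Bounding likelihood ratios by Hellinger affinities is the method of
\cite{IH}. Lemma~\ref{lem:local} uses the exponential metric increasing property
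of \cite{Bh}, and Lemma~\ref{lem:logdet} is the classical subadditivity argument
for specific entropy. Unbiased estimating equations with an approximate inverse
covariance matrix appear in \cite{KSN} and \cite{SS}. Our correction combines them
with the difference estimator of survey sampling.

\subsection{Structure of the article}

Section~\ref{sec:context} fixes the setting and Section~\ref{sec:reg} states the
regularity conditions. Section~\ref{sec:mat} turns them into matrix bounds. The
main results are in Section~\ref{sec:main}. Sections~\ref{sec:wend}
and~\ref{sec:cauchy} treat the Wendland and Cauchy families, and
Section~\ref{sec:disc} lists what remains open. Supporting results are stated in
Appendix~\ref{app:supp}, and Appendix~\ref{app:proofs} contains the proofs.

\section{Context}\label{sec:context}

\subsection{Primary notation}

We write $\nn{\cdot}$ for the Euclidean norm, $\partial_k$ for
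$\partial/\partial\theta_k$, and $A\preceq B$ if $B-A$ is positive semi-definite.
For an $n\times n$ matrix $A$ with singular values $a_1,\dots,a_n$, let
\[
 |A|_q\coloneqq\Big(\frac1n\sum_{j=1}^na_j^q\Big)^{1/q}\quad(1\le q<\infty),
 \qquad |A|_\infty\coloneqq\max_ja_j .
\]
These norms increase with $q$. They satisfy $|\tr A|\le n|A|_1$ and H\"older's
inequality, $|AB|_r\le|A|_q|B|_{q'}$ for $1/q+1/q'\le1/r$. For symmetric matrices
we put $\langle A,B\rangle_n\coloneqq\tr(AB)/(2n)$. The letter $C$ denotes positive
constants which do not depend on $n$, on $\theta$ or on the observation points.

\subsection{Random sampling scheme}

Let $\Theta\subset\R^p$ be compact and convex, and let $Z$ be a measurable,
centered, stationary Gaussian field on $\R^d$ with covariance function
$c_{\theta_0}\in\{c_\theta\colon\theta\in\Theta\}$. As in \cite{B14} and
\cite{FH}, the observation points are $S_i=v_i+\tau X_i$. Here $\tau\in[0,1/2)$,
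the $v_i$ satisfy $\{v_1,\dots,v_{N^d}\}=\{1,\dots,N\}^d$ for every $N$, and the
$X_i$ are i.i.d.\ in $\mathcal Q=[-1,1]^d$ and independent of $Z$. Their law is
arbitrary except in Section~\ref{sec:wend}. Distinct points are at distance at
least $\Delta_\tau\coloneqq1-2\tau$.

For an even function $g$ let $M(g)\coloneqq[g(S_i-S_j)]_{i,j\le n}$. We put
\[
 \Sigma_\theta\coloneqq M(c_\theta),\qquad\Sigma_0\coloneqq\Sigma_{\theta_0},
 \qquad\tS_\theta\coloneqq M(\tilde c_{n,\theta}),
\]
where $\tilde c_{n,\theta}$ is the approximation used with $n$ observations. Given
$S=(S_i)$, the vector $Z_{(n)}=(Z_{S_1},\dots,Z_{S_n})\tp$ has law
$\mathcal N(0,\Sigma_0)$. Matrix inequalities are meant to hold for every value of
$X_1,\dots,X_n\in\mathcal Q$.

\section{Regularity conditions on covariance functions and their
approximations}\label{sec:reg}

\subsection{Conditions on the family of covariance functions}

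Throughout, each $c_\theta$ has an even, integrable, a.e.\ positive spectral
density, $c_\theta(s)=\int\cos(f\tp s)\hat c_\theta(f)\,df$. For an even function
$g$ let
\[
 \nw g\coloneqq|g(0)|+\sum_{z\in\mathbb Z^d\setminus\{0\}}\
 \sup_{s\in z+2\tau\mathcal Q}|g(s)| .
\]
For $1\le q\le\infty$ we define the seminorm
\[
 \nn g_{\theta,q}\coloneqq
 \inf\big\{\nw{g_1}+\nn a_{L^q(\hat c_\theta(f)df)}\big\},
\]
where the infimum is over all representations
\begin{equation}\label{eq:split}
 g(s)=g_1(s)+\int\cos(f\tp s)\,a(f)\hat c_\theta(f)\,df .
\end{equation}
For $q=1$ it does not depend on $\theta$, and we denote it by $\nn g_*$.

\begin{assumption}[Regularity of $c_\theta$]\label{as:c}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item For every $R>0$,
$\inf_{\theta\in\Theta}\operatorname{ess\,inf}_{\nn f\le R}\hat c_\theta(f)>0$.
\item For every $s$, the map $\theta\mapsto c_\theta(s)$ is continuously
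differentiable, and $\max_k\sup_{\theta\in\Theta}\nn{\partial_kc_\theta}_*<\infty$.
\item There are a closed ball $U$ with center $\theta_0$ in the interior of
$\Theta$, and constants $\gamma\in(0,1]$ and $L<\infty$, such that for all
$\theta,\theta'\in U$, all $k$ and all $1\le q<\infty$,
\begin{align}
 \nn{\partial_kc_\theta}_{\theta,q}&\le Lq,\label{eq:exp}\\
 \nn{\partial_kc_\theta-\partial_kc_{\theta'}}_{\theta_0,8}
 &\le L\nn{\theta-\theta'}^\gamma.\label{eq:holder}
\end{align}
\end{enumerate}
\end{assumption}

\begin{remark}
The choice $a=0$ in \eqref{eq:split} gives $\nn g_{\theta,q}\le\nw g$, which is the
bound to use for summable families. With $g_1=0$, condition \eqref{eq:exp} asks
for an exponential moment of $\partial_k\log\hat c_\theta$ under the spectral
measure. This does not involve a rate of decay. For instance, $c_\theta=\theta c$,
with $\theta_0$ interior to $\Theta\subset(0,\infty)$, is admissible whenever
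$\hat c$ is locally bounded away from zero.
\end{remark}

\subsection{Conditions on the family of covariance approximations}

The seminorms below are always those defined by the exact family.

\begin{assumption}[Regularity of $\tilde c_{n,\theta}$]\label{as:a}
The following hold for all large $n$.
\begin{enumerate}[label=(\arabic*)]
\item The functions $\tilde c_{n,\theta}$ are even and Borel measurable. They
satisfy Assumption~\ref{as:c}(2) with a bound independent of $n$.
\item $\tS_\theta\succeq C^{-1}\Id$ for all $\theta\in\Theta$, and
$\sup_{\theta\in\Theta}\nn{\tilde c_{n,\theta}-c_\theta}_*\to0$.
\item Inequality \eqref{eq:holder} holds with $\tilde c_{n,\theta}$ in place of
$c_\theta$, and
\[
 \eps_n\coloneqq\sup_{\theta\in\Theta}
 \nn{\tilde c_{n,\theta}-c_\theta}_{\theta,\infty}\to0 .
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
By \eqref{eq:sandwich} below and the inequality
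$\nn g_*\le C\nn g_{\theta,\infty}$, part (2) follows from $\eps_n\to0$. It is
listed separately because it suffices for consistency. For functions supported in
a fixed ball, $\nw g\le C\sup|g|$. Hence, if $\theta_0$ is an interior point,
Assumptions 3.1 and 3.2 of \cite{FH} imply Assumptions~\ref{as:c} and~\ref{as:a}
with $\gamma=1$. Their first-order versions imply parts (1) and (2) of both.
Convergence of the derivatives of $\tilde c_{n,\theta}$ is not assumed here.
\end{remark}

\section{Relative asymptotic equivalence of covariance matrices and their
approximations}\label{sec:mat}

The first lemma transfers the seminorms to matrices.

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:c}(1) there is $\lambda\in(0,1]$ such that
$\Sigma_\theta\succeq\lambda\Id$ for all $n$ and $\theta$. For even $g$ and
$1\le q\le\infty$,
\[
 |M(g)|_\infty\le\nw g,\quad|M(g)|_1\le\nn g_*,\quad
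 \big|\Sigma_\theta^{-1/2}M(g)\Sigma_\theta^{-1/2}\big|_q
 \le\lambda^{-1}\nn g_{\theta,q}.
\]
In particular,
\begin{equation}\label{eq:sandwich}
 (1-\eps_n/\lambda)\Sigma_\theta\preceq\tS_\theta
 \preceq(1+\eps_n/\lambda)\Sigma_\theta .
\end{equation}
\end{lemma}

The second lemma replaces the usual bounds on spectral norms. Put
\[
 A_\theta\coloneqq\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2},\qquad
 \tA_\theta\coloneqq\Sigma_0^{-1/2}\tS_\theta\Sigma_0^{-1/2}.
\]

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{as:c} and~\ref{as:a}, the ball $U$ can be shrunk so that,
for large $n$ and all $\theta,\theta'\in U$,
\begin{gather}
 |\tA_\theta^{-1}|_{16}+|\partial_k\tA_\theta|_8\le C,\qquad
 |\partial_k\tA_\theta-\partial_k\tA_{\theta'}|_8\le C\nn{\theta-\theta'}^\gamma,
 \label{eq:loc1}\\
 |\tA_\theta-A_\theta|_8\le C\eps_n,\qquad
 |\partial_k\tA_\theta-\partial_kA_\theta|_8\le C\eps_n^{\gamma/2}.\label{eq:loc2}
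\end{gather}
The bounds \eqref{eq:loc1} also hold for $A_\theta$.
\end{lemma}

From now on $U$ denotes this smaller ball.

\section{Truncated-ML estimators}\label{sec:main}

Following \cite{FH}, let
\[
 \tilde l_n(\theta)\coloneqq\frac1n\log\operatorname{det}_+\tS_\theta
 +\frac1nZ_{(n)}\tp\tS_\theta^+Z_{(n)},
\]
where $\operatorname{det}_+$ is the product of the positive eigenvalues and $^+$
denotes the pseudoinverse. Under Assumption~\ref{as:a}(2) these are the ordinary
determinant and inverse for large $n$. A truncated-ML estimator $\tth$ is any
measurable minimizer of $\tilde l_n$ over $\Theta$. When
$\tilde c_{n,\theta}=c_\theta$ we write $l_n$ and $\hat\theta_n$.

\subsection{Consistency and asymptotic normality}

Call an even Borel function $g$ \emph{invisible} if $g(0)=0$ and
$g(z+\tau(X_1-X_2))=0$ a.s.\ for every $z\in\mathbb Z^d\setminus\{0\}$. If $X_1$
has a positive density, the next two conditions are those of \cite{B14} and
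\cite{FH}.

\begin{assumption}[Global identifiability]\label{as:g}
For $\theta\neq\theta_0$, the function $c_\theta-c_{\theta_0}$ is not invisible.
\end{assumption}

\begin{assumption}[Local identifiability]\label{as:l}
For $u\in\R^p\setminus\{0\}$, the function $\sum_ku_k\partial_kc_{\theta_0}$ is
not invisible.
\end{assumption}

Let $\theta_n^*$ be any minimizer of $\E\tilde l_n$ over $\Theta$. This
deterministic point minimizes the Kullback-Leibler divergence of
$\mathcal N(0,\tS_\theta)$ from the true law, averaged over $S$.

\begin{theorem}\label{thm:cons}
Suppose that parts (1) and (2) of Assumptions~\ref{as:c} and~\ref{as:a} hold,
together with Assumption~\ref{as:g}. Then $\tth\to\theta_0$ in probability and
$\theta_n^*\to\theta_0$.
\end{theorem}

Put $W_{k,\theta}\coloneqq\tS_\theta^{-1}(\partial_k\tS_\theta)\tS_\theta^{-1}$ and
$H_k\coloneqq\partial_kA_{\theta_0}$. The Fisher information $\Lambda_n$ per
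observation and the \emph{bias vector} $b_n\in\R^p$ are defined by
\[
 (\Lambda_n)_{kl}\coloneqq\langle H_k,H_l\rangle_n,\qquad
 b_{n,k}\coloneqq\frac1{2n}\,\E\tr\big(W_{k,\theta_0}(\tS_{\theta_0}-\Sigma_0)\big).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:c}, \ref{as:a}, \ref{as:g} and~\ref{as:l} hold.
Then $\Lambda_n$ converges in $L^1$ to a deterministic matrix $\Lambda\succ0$,
$b_n=O(\eps_n)$, and $\tth-\theta_0=O_\PP(n^{-1/2}+\eps_n)$. Suppose further that
\begin{equation}\label{eq:side}
 n^{(1-\gamma)/2}\eps_n\to0,
\end{equation}
which is automatic if $\gamma=1$ or if $\eps_n=O(n^{-1/2})$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\tth-\theta_n^*=\hat\theta_n-\theta_0+o_\PP(n^{-1/2})$ and
$n^{1/2}(\tth-\theta_n^*)\toind\mathcal N(0,\Lambda^{-1})$.
\item $\theta_n^*-\theta_0=-\Lambda^{-1}b_n+o(\nn{b_n}+n^{-1/2})$.
\item The convergence \eqref{eq:target} holds if and only if $n^{1/2}b_n\to0$.
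\end{enumerate}
In particular, \eqref{eq:target} holds whenever $\eps_n=o(n^{-1/2})$.
\end{theorem}

\subsection{Removal of the bias}

Let $\pi_n\in(0,1]$, and let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli
variables with mean $\pi_n$, independent of $(Z,S)$. With
$W_k\coloneqq W_{k,\tth}$, define $F_n\colon\Theta\to\R^p$ by
\[
 F_{n,k}(\theta)\coloneqq\frac1{2n}\Big(\tr(W_k\tS_\theta)-Z_{(n)}\tp W_kZ_{(n)}
 +\frac1{\pi_n}\sum_{i=1}^n\zeta_i\big[W_k(\Sigma_\theta-\tS_\theta)\big]_{ii}\Big).
\]
Let $\check\theta_n$ be a measurably chosen zero of $F_n$ nearest to $\tth$, and put
$\check\theta_n=\tth$ if there is no zero. The only matrix inverted in this step is
$\tS_{\tth}$. The exact matrix $\Sigma_\theta$ enters only through the columns with
$\zeta_i=1$.

\begin{theorem}\label{thm:corr}
Suppose that Assumptions~\ref{as:c}, \ref{as:a}, \ref{as:g} and~\ref{as:l} hold,
and that $\eps_n^\gamma/\pi_n\to0$. Then
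$\check\theta_n=\hat\theta_n+o_\PP(n^{-1/2})$ and
\[
 n^{1/2}(\check\theta_n-\theta_0)\toind\mathcal N(0,\Lambda^{-1}).
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:side} is not needed here. Every constant $\pi_n$ is allowed,
and since $\eps_n\to0$ there is always an admissible choice with $\pi_n\to0$. By
Remark~\ref{rem:compare}, under the hypotheses of \cite[Theorem 5.4]{FH} and for
interior $\theta_0$, the estimator $\check\theta_n$ has the limit law claimed there
for $\tth$.
\end{remark}

\section{Application to generalized Wendland functions}\label{sec:wend}

In this section $X_1$ has a positive density on $\mathcal Q$. Fix $\kappa>0$ and
$\nu\ge(d+1)/2+\kappa$. Let $\phi_{\nu,\kappa}(r)=0$ for $r\ge1$ and
\[
 \phi_{\nu,\kappa}(r)=\frac1{\mathrm B(2\kappa,\nu+1)}
 \int_r^1u(u^2-r^2)^{\kappa-1}(1-u)^\nu\,du,\qquad0\le r<1 .
\]
We take $c_\theta(s)=\phi_\theta(\nn s)$, where
$\phi_\theta(t)=\sigma^2\phi_{\nu,\kappa}(t/\beta)$ and $\theta=(\sigma^2,\beta)$.
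The set $\Theta$ is a compact rectangle in $(0,\infty)\times(\Delta_\tau,\infty)$
with $\theta_0=(\sigma_0^2,\beta_0)$ in its interior. Note that $\nu+\kappa>1$.

\begin{proposition}\label{prop:wend}
Assumptions~\ref{as:c}, \ref{as:g} and~\ref{as:l} hold with
$\gamma=\min\{1,\nu+\kappa-1\}$.
\end{proposition}

Thus the ML estimator is consistent and asymptotically normal for every
$\kappa>0$. In \cite{FH} these properties require $\kappa>2$ and $\kappa>4$,
respectively. We turn to approximations
$\tilde c_{n,\theta}(s)=\tilde\phi_{n,\theta}(\nn s)$. Each of them satisfies
Assumption~\ref{as:a}, so that Theorem~\ref{thm:corr} applies at any rate.

\begin{example}[Vanishing nugget effect]
Let $\tilde\phi_{n,\theta}=\phi_\theta+\delta_n\mathbf1_{\{0\}}$ with
$\delta_n\to0$.
\end{example}

\begin{proposition}\label{prop:nugget}
Assumption~\ref{as:a} holds, and \eqref{eq:target} holds if and only if
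$\delta_n=o(n^{-1/2})$.
\end{proposition}

\begin{example}[Linear interpolation and Bernstein polynomials]
Fix $\bar\beta$ larger than every range in $\Theta$, and let $h_n\to0$. Put
$\tilde\phi_{n,\theta}(t)=\int\phi_\theta\,d\mu_{n,t}$ for $t\le\bar\beta$ and
$\tilde\phi_{n,\theta}(t)=0$ otherwise. Here $\mu_{n,t}$ is a probability kernel on
$[0,\infty)$ with mean $t$ and variance at most $h_n^2$. This includes linear
interpolation with mesh $h_n$. It also includes Bernstein polynomials of degree
$m_n$ on $[0,L_n]\supset[0,\bar\beta]$, with $h_n^2=\bar\beta L_n/m_n$.
\end{example}

\begin{proposition}\label{prop:interp}
Assumption~\ref{as:a} holds with $\eps_n=O(h_n^{1+\gamma})$. Hence
\eqref{eq:target} holds if $h_n^{1+\gamma}=o(n^{-1/2})$. Moreover, let $d=1$,
$\tau>0$ and $\nu+\kappa\ge2$, and interpolate linearly at the multiples of $h_n$.
There is $\beta_*>\Delta_\tau$ such that, for $\beta_0<\beta_*$,
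\eqref{eq:target} holds if and only if $h_n=o(n^{-1/4})$.
\end{proposition}

The last example shows that the criterion $n^{1/2}b_n\to0$ is strictly weaker than
$\eps_n=o(n^{-1/2})$.

\begin{example}[Rounded distances]
Let $\tilde\phi_{n,\theta}(t)=\phi_\theta(h_n\lfloor t/h_n+1/2\rfloor)$ with
$h_n\to0$.
\end{example}

\begin{proposition}\label{prop:round}
Let $\tau>0$ and $\nu+\kappa\ge2$, and let the density of $X_1$ be Lipschitz on
$\mathcal Q$. Then Assumption~\ref{as:a} holds and $\eps_n$ is of exact order
$h_n$, but $b_n=O(h_n^2)$. Hence \eqref{eq:target} holds if $h_n=o(n^{-1/4})$.
\end{proposition}

\section{Generalized Cauchy functions: Beyond summable covariance
functions}\label{sec:cauchy}

Fix $\varrho\in(0,2]$ and consider the family of \cite{GS},
\[
 c_\theta(s)=\varphi_\theta(\nn s),\qquad
 \varphi_\theta(t)=\sigma^2\big(1+(t/\beta)^\varrho\big)^{-\alpha/\varrho},\qquad
 \theta=(\sigma^2,\beta,\alpha).
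\]
Let $\Theta$ be any compact box in $(0,\infty)^3$ with $\theta_0$ in its interior.
The function $c_\theta$ is not integrable if $\alpha\le d$, and not square
integrable if $\alpha\le d/2$.

\begin{proposition}\label{prop:cauchy}
Assumptions~\ref{as:c}, \ref{as:g} and~\ref{as:l} hold with $\gamma=1$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item Interpolate $\varphi_\theta$ linearly at knots $0=t_0<t_1<\cdots$ with
$t_{j+1}-t_j=h_n(1+t_j)^{1-d/2}$, where $h_n\to0$. Then Assumption~\ref{as:a} holds
with $\eps_n=O(h_n^2)$. Thus Theorems~\ref{thm:main} and~\ref{thm:corr} apply, and
\eqref{eq:target} holds if $h_n=o(n^{-1/4})$.
\item Let $\tilde c_{n,\theta}(s)=c_\theta(s)T(s/R_n)$, where $T$ is a continuous
correlation function and $R_n\to\infty$. Then $\tth$ is consistent.
\end{enumerate}
\end{proposition}

\section{Discussion and outlook}\label{sec:disc}

Compact support is not needed for the consistency and asymptotic normality of
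truncated-ML estimators, and no rate of decay has to take its place. To first
order, an approximation shifts the ML estimator by a deterministic vector and
leaves its variance unchanged. The shift can be removed at every rate of
approximation.

Some questions remain. We do not know whether \eqref{eq:side} can be dropped from
Theorem~\ref{thm:main} when $\gamma<1$. For tapers applied to non-summable
covariance functions we have proved consistency only. Approximations which are not
continuously differentiable in $\theta$, such as linear interpolation in the scaled
distance $t/\beta$, are not covered. Finally, the finite-sample behavior of
$\check\theta_n$ has not been examined.

\appendix

\section{Supporting results}\label{app:supp}

\begin{lemma}\label{lem:detect}
Let $g$ be an even Borel function with $\nn g_*<\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every $\eta>0$ there is a constant $C_\eta$ such that, for all $n$,
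$M(g)=G'+G''$ with $|G'|_\infty\le C_\eta$ and $|G''|_1\le\eta$.
\item Let $c$ be a continuous covariance function with $K\coloneqq M(c)\succ0$ for
all $n$. If $|K^{-1/2}M(g)K^{-1/2}|_2\to0$ in probability, then $g$ is invisible.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:logdet}
Let $c$ be a continuous covariance function with $M(c)\succeq\lambda\Id$ for all
$n$, where $\lambda>0$. Then $n^{-1}\log\det M(c)$ converges in $L^1$ to a
constant.
\end{lemma}

For $P\succ0$ define the scaled Bhattacharyya distance
\[
 D_n(P)\coloneqq\frac1n\Big(\log\det\frac{P+\Sigma_0}2-\frac12\log\det P
 -\frac12\log\det\Sigma_0\Big).
\]

\begin{lemma}\label{lem:info}
Suppose that Assumption~\ref{as:c}(1),(2) and Assumption~\ref{as:g} hold.
\begin{enumerate}[label=(\alph*)]
\item There is a continuous function $D$ on $\Theta$, positive on
$\Theta\setminus\{\theta_0\}$, such that
$\E\sup_\theta|D_n(\Sigma_\theta)-D(\theta)|\to0$.
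\item If Assumptions~\ref{as:c}(3) and~\ref{as:l} also hold, then $\Lambda_n$
converges in $L^1$ to a deterministic matrix $\Lambda\succ0$.
\end{enumerate}
\end{lemma}

The vector $\xi\coloneqq\Sigma_0^{-1/2}Z_{(n)}$ is standard normal and independent
of $S$. Put
$V_{k,\theta}\coloneqq\tA_\theta^{-1}(\partial_k\tA_\theta)\tA_\theta^{-1}
=\Sigma_0^{1/2}W_{k,\theta}\Sigma_0^{1/2}$, and define vectors in $\R^p$ by
\begin{gather*}
 m_{n,k}(\theta)\coloneqq\langle V_{k,\theta},\tA_\theta-\Id\rangle_n,\\
 Y_{n,k}(\theta)\coloneqq n^{1/2}\langle V_{k,\theta},\xi\xi\tp-\Id\rangle_n,\qquad
 Y^0_{n,k}\coloneqq n^{1/2}\langle H_k,\xi\xi\tp-\Id\rangle_n .
\end{gather*}
For large $n$ and $\theta\in U$, differentiation gives
\begin{equation}\label{eq:score}
 \tfrac12\nabla\tilde l_n(\theta)=m_n(\theta)-n^{-1/2}Y_n(\theta),\quad
 \tfrac12\nabla\E\tilde l_n(\theta)=\E m_n(\theta),\quad b_n=\E m_n(\theta_0).
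\end{equation}
Finally, let $\rho_n(\theta)\coloneqq\eps_n^{\gamma/2}+\nn{\theta-\theta_0}^\gamma$
and $r_n(\theta)\coloneqq\eps_n+\nn{\theta-\theta_0}$.

\begin{lemma}\label{lem:score}
Suppose that Assumptions~\ref{as:c}, \ref{as:a}, \ref{as:g} and~\ref{as:l} hold.
For large $n$ and $\theta,\theta'\in U$:
\begin{enumerate}[label=(\alph*)]
\item $|V_{k,\theta}|_4\le C$, $|\tA_\theta-\Id|_8\le Cr_n(\theta)$,
$|V_{k,\theta}-V_{k,\theta'}|_2\le C\nn{\theta-\theta'}^\gamma$, and
\[
 |\partial_k\tA_\theta-H_k|_8+|V_{k,\theta}-H_k|_2\le C\rho_n(\theta).
\]
\item The norm of $m_n(\theta)-m_n(\theta')-\Lambda_n(\theta-\theta')$ is at most
\[
 C\big(\rho_n(\theta)+\rho_n(\theta')\big)\nn{\theta-\theta'}
 +Cr_n(\theta')\nn{\theta-\theta'}^\gamma .
\]
\item $\Var m_{n,k}(\theta)\le Cr_n(\theta)^2/n$.
\item $Y_n^0\toind\mathcal N(0,\Lambda)$. If random points $\vartheta_n\in U$ tend
to $\theta_0$ in probability, then $Y_n(\vartheta_n)=Y_n^0+o_\PP(1)$.
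\end{enumerate}
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of results in Appendix~\ref{app:supp}}

We use Lemmas~\ref{lem:transfer} and~\ref{lem:local}, which are proved
independently in Section~\ref{app:mat}. We also use that, for
$P,P'\succeq\lambda\Id$,
\begin{equation}\label{eq:lip}
 n^{-1}|\log\det P-\log\det P'|\le\lambda^{-1}|P-P'|_1 .
\end{equation}
This follows by differentiating along the segment from $P$ to $P'$.

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
(a) Take a representation \eqref{eq:split} with $\nw{g_1}<\infty$ and
$a\hat c_\theta\in L^1$. Write $a\hat c_\theta$ as a smooth compactly supported
function plus a remainder of $L^1$ norm at most $\eta$. The cosine transform of the
first part decreases rapidly. So $g=g'+g''$ with $\nw{g'}<\infty$ and
$\nn{g''}_*\le\eta$, and Lemma~\ref{lem:transfer} applies.

(b) Let $G=M(g)$. Let $P$ be the spectral projection of $K$ for the eigenvalues not
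exceeding $R$, and let $Q=\Id-P$. Since $\tr K=nc(0)$, we have $|Q|_1\le c(0)/R$.
From $G=PGP+QG+PGQ$ and (a),
\[
 |G|_1\le R\,|K^{-1/2}GK^{-1/2}|_2+2C_\eta c(0)/R+2\eta .
\]
Let $n\to\infty$, then $R\to\infty$, then $\eta\to0$. This shows that $|G|_1\to0$
in probability. As $|G|_1\le\nn g_*$, also $\E|G|_1\to0$.

Fix $z\in\mathbb Z^d$. The sum of $|G_{ij}|$ over the pairs with $v_i-v_j=z$ equals
$\tr(TG)$ for a matrix $T$ with at most one non-zero entry, equal to $\pm1$, in
each row and each column. The sum is therefore at most $n|G|_1$. For large $n$
there are at least $n/2$ such pairs. Each term equals $|g(0)|$ if $z=0$, and has
the law of $|g(z+\tau(X_1-X_2))|$ otherwise. Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logdet}]
For a finite set $T\subset\{1,2,\dots\}^d$, let $\Phi(T)$ be the log-determinant of
$[c(S_i-S_j)]_{v_i,v_j\in T}$. Adding one site adds the logarithm of a conditional
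variance, and this variance lies in $[\lambda,c(0)]$. So $\Phi$ changes by at most
$C$. Fischer's inequality gives $\Phi(T\cup T')\le\Phi(T)+\Phi(T')$ for disjoint
sets. The values of $\Phi$ on disjoint translates of a cube are i.i.d.

Let $a_J=J^{-d}\E\Phi(\{1,\dots,J\}^d)$, $a=\inf_Ja_J$ and
$\Phi_n=n^{-1}\Phi(\{v_1,\dots,v_n\})$. If $N^d\le n<(N+1)^d$, then
$\{v_1,\dots,v_n\}$ consists of $\{1,\dots,N\}^d$ and $o(n)$ further sites. Hence
$\liminf\E\Phi_n\ge a$. For fixed $J$, the same set consists of
$\lfloor N/J\rfloor^d$ cubes of a fixed tiling by cubes of side $J$, and $o(n)$
further sites. The strong law gives $\limsup\Phi_n\le a_J$ a.s., and so
$\limsup\Phi_n\le a$ a.s. Since $|\Phi_n|\le C$, we obtain $\E(\Phi_n-a)_+\to0$.
Therefore $\E|\Phi_n-a|=2\E(\Phi_n-a)_+-\E(\Phi_n-a)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
(a) Apply Lemma~\ref{lem:logdet} to $c_\theta$, to $c_{\theta_0}$ and to their
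mean. This shows that $D_n(\Sigma_\theta)$ converges in $L^1$ to a constant
$D(\theta)$. By \eqref{eq:lip} and $|\partial_k\Sigma_\theta|_1\le C$, the maps
$\theta\mapsto D_n(\Sigma_\theta)$ are uniformly Lipschitz. So $D$ is continuous
and the convergence is uniform.

If $a_1,\dots,a_n$ are the eigenvalues of $A_\theta$, then
\[
 D_n(\Sigma_\theta)=\frac1n\sum_j\chi(a_j),\qquad
 \chi(a)\coloneqq\log\frac{1+a}{2\sqrt a}
 =-\frac12\log\Big(1-\Big(\frac{a-1}{a+1}\Big)^2\Big).
\]
With $K=\Sigma_\theta+\Sigma_0$, the matrix
$K^{-1/2}(\Sigma_\theta-\Sigma_0)K^{-1/2}$ has eigenvalues $(a_j-1)/(a_j+1)$.
Hence
$D_n(\Sigma_\theta)\ge\frac12|K^{-1/2}(\Sigma_\theta-\Sigma_0)K^{-1/2}|_2^2$.
If $D(\theta)=0$, then $c_\theta-c_{\theta_0}$ is invisible by
Lemma~\ref{lem:detect}, and so $\theta=\theta_0$.

(b) For all $a>0$ we have $|\chi(a)-(a-1)^2/8|\le C|a-1|^3(1+a^{-1})$. For
$a\ge1/2$ this is Taylor's formula, and for $a<1/2$ it follows from
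$\chi(a)\le C/a$. Let $\nn u=1$ and $H_u=\sum_ku_kH_k$. For small $t>0$,
Lemma~\ref{lem:local} gives
\[
 |A_{\theta_0+tu}-\Id-tH_u|_8\le Ct^{1+\gamma},\qquad|H_u|_8\le C,\qquad
 |A_{\theta_0+tu}^{-1}|_{16}\le C .
\]
Since $u\tp\Lambda_nu=\frac12|H_u|_2^2$, H\"older's inequality yields
\[
 \big|u\tp\Lambda_nu-4t^{-2}D_n(\Sigma_{\theta_0+tu})\big|\le Ct^\gamma .
\]
Thus $\limsup_n\E|u\tp\Lambda_nu-4t^{-2}D(\theta_0+tu)|\le Ct^\gamma$. It follows
that $4t^{-2}D(\theta_0+tu)$ is Cauchy as $t\downarrow0$, and that its limit is the
$L^1$ limit of $u\tp\Lambda_nu$. Polarization gives $\Lambda$. If
$u\tp\Lambda u=0$, then $\sum_ku_k\partial_kc_{\theta_0}$ is invisible by
Lemma~\ref{lem:detect}, contrary to Assumption~\ref{as:l}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
(a) The bounds on $V_{k,\theta}$, $\tA_\theta-\Id$ and $\partial_k\tA_\theta-H_k$
follow from Lemma~\ref{lem:local}, H\"older's inequality and $A_{\theta_0}=\Id$.
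Suppose that $|P^{-1}|_{16}$, $|Q^{-1}|_{16}$, $|G|_8$ and $|G'|_8$ are at most
$C$. Since $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ and $\frac3{16}+\frac28\le\frac12$,
\[
 |P^{-1}GP^{-1}-Q^{-1}G'Q^{-1}|_2\le C\big(|P-Q|_8+|G-G'|_8\big).
\]
The two remaining bounds follow by taking $(P,G)=(\tA_\theta,\partial_k\tA_\theta)$
and $(Q,G')=(\tA_{\theta'},\partial_k\tA_{\theta'})$ or $(\Id,H_k)$.

(b) We have
\[
 m_{n,k}(\theta)-m_{n,k}(\theta')
 =\langle V_{k,\theta},\tA_\theta-\tA_{\theta'}\rangle_n
 +\langle V_{k,\theta}-V_{k,\theta'},\tA_{\theta'}-\Id\rangle_n .
\]
By (a), the second term is at most $Cr_n(\theta')\nn{\theta-\theta'}^\gamma$ in
absolute value. Integration along the segment from $\theta'$ to $\theta$ gives
\[
 \Big|\tA_\theta-\tA_{\theta'}-\sum_l(\theta_l-\theta'_l)H_l\Big|_8
 \le C\big(\rho_n(\theta)+\rho_n(\theta')\big)\nn{\theta-\theta'} .
\]
Insert this in the first term and replace $V_{k,\theta}$ by $H_k$, using (a).

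(c) Let $K=\tS_\theta$, $G_1=\partial_k\tS_\theta$, $G_2=\tS_\theta-\Sigma_0$ and
$N_j=K^{-1/2}G_jK^{-1/2}$. Then
\[
 T\coloneqq2n\,m_{n,k}(\theta)=\tr(K^{-1}G_1K^{-1}G_2)=\tr(N_1N_2).
\]
The matrices $N_1$ and $N_2$ have the same eigenvalues as
$\tA_\theta^{-1/2}(\partial_k\tA_\theta)\tA_\theta^{-1/2}$ and
$\tA_\theta^{-1/2}(\tA_\theta-\Id)\tA_\theta^{-1/2}$. So $|N_1|_4\le C$ and
$|N_2|_4\le Cr_n(\theta)$.

Define $T_i$ like $T$, after deleting row and column $i$ from $K$, $G_1$ and $G_2$.
It does not depend on $X_i$. The inverse of the reduced matrix $K$, padded with
zeros, equals $K^{-1/2}(\Id-y_iy_i\tp)K^{-1/2}$, where
$y_i=K^{-1/2}e_i/[K^{-1}]_{ii}^{1/2}$ is a unit vector. Hence
\[
 |T-T_i|=\big|2y_i\tp N_1N_2y_i-(y_i\tp N_1y_i)(y_i\tp N_2y_i)\big|
 \le3\nn{N_1y_i}\,\nn{N_2y_i}.
\]
Since $1/[K^{-1}]_{ii}\le K_{ii}\le C$, we have
$\sum_iy_iy_i\tp\preceq CK^{-1}\preceq C\Id$. Together with
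$\nn{N_jy_i}^4\le y_i\tp N_j^4y_i$, this gives
$\sum_i\nn{N_jy_i}^4\le Cn|N_j|_4^4$. The Efron--Stein inequality
\cite[Theorem 3.1]{BLM} states that $\Var T\le\sum_i\E(T-T_i)^2$. By the
Cauchy--Schwarz inequality the right side is at most $Cn\,r_n(\theta)^2$.

(d) Given $S$, the variable $u\tp Y_n^0$ has the law of
$\frac12n^{-1/2}\sum_j\mu_j(\xi_j^2-1)$, where the $\mu_j$ are the eigenvalues of
$\sum_ku_kH_k$. Its conditional variance is $u\tp\Lambda_nu$, and
$n^{-2}\sum_j\mu_j^4\le C\nn u^4/n$. Lyapunov's theorem, applied along subsequences
on which $\Lambda_n\to\Lambda$ a.s., gives the first claim.

For symmetric $G$ and $r\ge2$ one has
$\E|\xi\tp G\xi-\tr G|^r\le C_r(\tr G^2)^{r/2}$, see \cite{Whi}. By (a), therefore,
\[
 \E\nn{Y_n(\theta_0)-Y_n^0}^2\le C\eps_n^\gamma,\qquad
 \E\nn{Y_n(\theta)-Y_n(\theta')}^r\le C_r\nn{\theta-\theta'}^{r\gamma}.
\]
Choose $r$ with $r\gamma>p$. By Kolmogorov's criterion the continuous processes
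$Y_n$ are tight in the uniform norm on $U$. This proves the second claim.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:mat}}\label{app:mat}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Every absolute row sum of $M(g)$ is at most $\nw g$, which gives the first
inequality. The matrix $M_f\coloneqq[\cos(f\tp(S_i-S_j))]$ is positive
semi-definite with trace $n$. So $|M_f|_1=1$, which gives the second.

The lower bound is essentially \cite[Proposition D.4]{B14}. Take a correlation
function $\psi$ whose spectral density is smooth and compactly supported. It
decreases rapidly, so for large $R$ the off-diagonal absolute row sums of
$M(\psi(R\,\cdot))$ are at most $1/2$. By Assumption~\ref{as:c}(1) there is
$\lambda\in(0,1]$ such that every $c_\theta-2\lambda\psi(R\,\cdot)$ has a
non-negative spectral density. Hence
$\Sigma_\theta\succeq2\lambda M(\psi(R\,\cdot))\succeq\lambda\Id$.

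For the third inequality, take a representation \eqref{eq:split}. The function
$g_1$ contributes at most $\nw{g_1}/\lambda$. The other part contributes the matrix
$N=\int a(f)B_f\hat c_\theta(f)\,df$, where
$B_f=\Sigma_\theta^{-1/2}M_f\Sigma_\theta^{-1/2}$. We have $B_f\succeq0$,
$\int B_f\hat c_\theta(f)\,df=\Id$ and $\tr B_f\le n/\lambda$. Let $(x_j)$ be an
orthonormal eigenbasis of $N$. The $j$th eigenvalue is the mean of $a$ under the
probability density $x_j\tp B_fx_j\,\hat c_\theta(f)$. This settles $q=\infty$. For
finite $q$, Jensen's inequality gives
\[
 n|N|_q^q\le\int|a(f)|^q(\tr B_f)\hat c_\theta(f)\,df
 \le\frac n\lambda\int|a(f)|^q\hat c_\theta(f)\,df .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $r$ be the radius of $U$, let $\theta\in U$, and write $A(t)$ and $\Sigma(t)$
for the matrices at $\theta_0+t(\theta-\theta_0)$. The matrix
$N(t)=A(t)^{-1/2}A'(t)A(t)^{-1/2}$ has the same eigenvalues as
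$\Sigma(t)^{-1/2}\Sigma'(t)\Sigma(t)^{-1/2}$. By \eqref{eq:exp} and
Lemma~\ref{lem:transfer}, $|N(t)|_q\le C_0qr$, with $C_0$ independent of $q$ and
$r$. For an even integer $q$, the function $y(t)=n^{-1}\tr(\log A(t))^q$ satisfies
$y(0)=0$ and
\[
 y'(t)=\frac qn\tr\big((\log A(t))^{q-1}N(t)\big)\le q\,y(t)^{1-1/q}\,C_0qr .
\]
Hence $|\log A_\theta|_q\le C_0qr$. By monotonicity in $q$,
$|\log A_\theta|_q\le2C_0qr$ for every integer $q\ge1$. Since $q^q\le e^qq!$,
\[
 |A_\theta^{\pm1}|_{16}^{16}\le1+\sum_{q\ge1}\frac{16^q|\log A_\theta|_q^q}{q!}
 \le\sum_{q\ge0}(32eC_0r)^q\le2
\]
if $r$ is small. By \eqref{eq:sandwich} we get $|\tA_\theta^{-1}|_{16}\le C$. Also
$E_\theta\coloneqq\tA_\theta-A_\theta$ has the form $A_\theta^{1/2}NA_\theta^{1/2}$
with $|N|_\infty\le\eps_n/\lambda$, so $|E_\theta|_8\le C\eps_n$.

The H\"older bounds for $\partial_kA_\theta$ and $\partial_k\tA_\theta$ follow from
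\eqref{eq:holder} and Lemma~\ref{lem:transfer}. For $\nn{\theta-\theta_0}\le r/2$
and $0<t\le r/2$ they give
\[
 |\partial_kE_\theta|_8\le t^{-1}|E_{\theta+te_k}-E_\theta|_8+Ct^\gamma
 \le C(\eps_n/t+t^\gamma).
\]
Take $t=\eps_n^{1/2}$, or let $t\downarrow0$ if $\eps_n=0$, and halve the radius of
$U$. This proves \eqref{eq:loc2}. Finally, $|\partial_kA_{\theta_0}|_8\le C$ by
\eqref{eq:exp}, so $|\partial_kA_\theta|_8$ and $|\partial_k\tA_\theta|_8$ are
bounded on $U$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Decrease $\lambda$ so that $\tS_\theta\succeq\lambda\Id$ as well, and put
$\Psi_n(\theta)=\tilde l_n(\theta)-l_n(\theta_0)$. We have
$|\tS_\theta-\Sigma_\theta|_1\to0$, uniformly in $\theta$ and $S$. So
\eqref{eq:lip} and Lemma~\ref{lem:info}(a) give
\begin{equation}\label{eq:Dconv}
 \E\sup_\theta|D_n(\tS_\theta)-D(\theta)|\to0 .
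\end{equation}

We first show that $\E|\Psi_n(\theta_0)|\to0$. The determinants are handled by
\eqref{eq:lip}. The matrix $P=\tS_{\theta_0}^{-1}-\Sigma_0^{-1}$ satisfies
$|P|_\infty\le1/\lambda$, and $|P|_1\to0$ uniformly in $S$. By
Lemma~\ref{lem:detect}(a) with $g=c_{\theta_0}$,
\[
 \frac1n\E\big[|Z_{(n)}\tp PZ_{(n)}|\bigm|S\big]
 \le\frac1n\tr\big((P^2)^{1/2}\Sigma_0\big)\le C_\eta|P|_1+\eta/\lambda .
\]
As $\eta$ is arbitrary, the claim follows.

Next, $\exp(-n\Psi_n(\theta)/4)$ is the square root of a Gaussian likelihood ratio.
Computing the Gaussian integral gives
\begin{equation}\label{eq:aff}
 \E\big[\exp(-n\Psi_n(\theta)/4)\bigm|S\big]=\exp\big(-nD_n(\tS_\theta)/2\big).
\end{equation}
Fix $\delta>0$ such that
$\Theta_\delta=\{\theta\in\Theta\colon\nn{\theta-\theta_0}\ge\delta\}$ is not empty,
and let $\omega=\min_{\Theta_\delta}D>0$. By \eqref{eq:Dconv}, the event
$\{\inf_{\Theta_\delta}D_n(\tS_\theta)\ge3\omega/4\}$ has probability tending to
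one. On this event Markov's inequality gives
$\PP(\Psi_n(\theta)\le\omega\mid S)\le e^{-n\omega/8}$ for each
$\theta\in\Theta_\delta$. Take an $n^{-2}$-net of $\Theta_\delta$ with $O(n^{2p})$
points. With probability tending to one, $\Psi_n>\omega$ on the whole net. Since
$|\partial_k\tS_\theta|_\infty\le n|\partial_k\tS_\theta|_1\le Cn$,
\[
 \sup_{\theta\in\Theta}\nn{\nabla\tilde l_n(\theta)}
 \le C\big(1+\nn{Z_{(n)}}^2\big)=O_\PP(n).
\]
Thus $\inf_{\Theta_\delta}\Psi_n\ge\omega-o_\PP(1)$, while
$\Psi_n(\theta_0)=o_\PP(1)$. Hence $\PP(\tth\in\Theta_\delta)\to0$.

Finally, \eqref{eq:aff} and Jensen's inequality give
$\E\Psi_n(\theta)\ge2\E D_n(\tS_\theta)\ge2\omega-o(1)$, uniformly on
$\Theta_\delta$. Since $\E\Psi_n(\theta_0)\to0$, we have
$\theta_n^*\notin\Theta_\delta$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The convergence of $\Lambda_n$ is Lemma~\ref{lem:info}(b). By
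Lemma~\ref{lem:score}(a), $\nn{m_n(\theta_0)}\le C\eps_n$, so $b_n=O(\eps_n)$. By
Theorem~\ref{thm:cons}, $\theta_n^*$ lies in $U$ for large $n$, and so does $\tth$
with probability tending to one. Both are then interior minimizers. From
\eqref{eq:score} and Lemma~\ref{lem:score}(d),
\begin{equation}\label{eq:roots}
 \E m_n(\theta_n^*)=0,\qquad n^{1/2}m_n(\tth)=Y_n^0+o_\PP(1).
\end{equation}
Apply Lemma~\ref{lem:score}(b) with $\theta'=\theta_0$, first at $\theta=\tth$ and
then, taking expectations, at $\theta=\theta_n^*$. We obtain
\begin{align}
 (\Lambda+o_\PP(1))(\tth-\theta_0)
 &=m_n(\tth)-m_n(\theta_0)+O_\PP\big(\eps_n\nn{\tth-\theta_0}^\gamma\big),
 \label{eq:exp1}\\
 (\Lambda+o(1))(\theta_n^*-\theta_0)
 &=-b_n+O\big(\eps_n\nn{\theta_n^*-\theta_0}^\gamma\big).\label{eq:exp2}
\end{align}
Hence $\tth-\theta_0=O_\PP(n^{-1/2}+\eps_n)$ and $r_n(\theta_n^*)=O(\eps_n)$.

Now assume \eqref{eq:side}. For $x\ge0$ we have $(n^{1/2}x)^\gamma\le1+n^{1/2}x$,
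and therefore
\begin{equation}\label{eq:young}
 \eps_nx^\gamma\le n^{(1-\gamma)/2}\eps_n\,(x+n^{-1/2})=o(1)\,(x+n^{-1/2}).
\end{equation}
Inserting this in \eqref{eq:exp2} proves (b).

By \eqref{eq:roots} and Lemma~\ref{lem:score}(c),
$m_n(\theta_n^*)=o_\PP(n^{-1/2})$. Apply Lemma~\ref{lem:score}(b) with
$\theta=\tth$ and $\theta'=\theta_n^*$, and use \eqref{eq:roots} and
\eqref{eq:young}. This gives
\[
 \Lambda(\tth-\theta_n^*)=n^{-1/2}Y_n^0
 +o_\PP\big(\nn{\tth-\theta_n^*}+n^{-1/2}\big),
\]
so that $n^{1/2}(\tth-\theta_n^*)=\Lambda^{-1}Y_n^0+o_\PP(1)$. In the special case
$\tilde c_{n,\theta}=c_\theta$ we have $\eps_n=0$ and $\theta_n^*=\theta_0$ for
large $n$. Thus
\begin{equation}\label{eq:mle}
 n^{1/2}(\hat\theta_n-\theta_0)=\Lambda^{-1}Y_n^0+o_\PP(1).
\end{equation}
Part (a) now follows from Lemma~\ref{lem:score}(d).

Since $\theta_n^*$ is deterministic, (a) shows that \eqref{eq:target} is equivalent
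to $n^{1/2}(\theta_n^*-\theta_0)\to0$. By (b) this is equivalent to
$n^{1/2}b_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
We may work on the event $\{\tth\in U\}$. Write $V_k=V_{k,\tth}$. For symmetric $G$,
the $i$th diagonal entry of $W_k\Sigma_0^{1/2}G\Sigma_0^{1/2}$ is the inner product
of $GV_k\Sigma_0^{-1/2}e_i$ and $\Sigma_0^{1/2}e_i$. The second vector has squared
norm $c_{\theta_0}(0)$. Hence
\begin{equation}\label{eq:diag}
 \frac1n\sum_i\big[W_k\Sigma_0^{1/2}G\Sigma_0^{1/2}\big]_{ii}^2
 \le C|GV_k|_2^2\le C|G|_8^2 .
\end{equation}
Given $(Z,S)$, the mean of $F_n(\theta_0)$ is $-n^{-1/2}Y_n(\tth)$. By
\eqref{eq:diag} and \eqref{eq:loc2}, its coordinates have conditional variance at
most $C\eps_n^2/(n\pi_n)=o(1/n)$. With Lemma~\ref{lem:score}(d) we get
\begin{equation}\label{eq:F0}
 n^{1/2}F_n(\theta_0)=-Y_n^0+o_\PP(1).
\end{equation}
Next,
\[
 \partial_lF_{n,k}(\theta)=\langle V_k,\partial_l\tA_\theta\rangle_n
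 +\frac1{2n\pi_n}\sum_i\zeta_i
 \big[W_k(\partial_l\Sigma_\theta-\partial_l\tS_\theta)\big]_{ii}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:diag} and \eqref{eq:loc2}, the last
term is bounded, uniformly in $\theta\in U$, by
\[
 C\pi_n^{-1}\Big(\frac1n\sum_i\zeta_i\Big)^{1/2}\eps_n^{\gamma/2}
 =O_\PP\big((\eps_n^\gamma/\pi_n)^{1/2}\big)=o_\PP(1).
\]
By Lemma~\ref{lem:score}(a) it follows that, uniformly on $U$,
\begin{equation}\label{eq:jac}
 |\partial_lF_{n,k}(\theta)-\Lambda_{kl}|\le C\nn{\theta-\theta_0}^\gamma+o_\PP(1).
\end{equation}
Let $U'\subset U$ be a sufficiently small fixed closed ball around $\theta_0$. By
\eqref{eq:F0} and \eqref{eq:jac}, with probability tending to one the map
$\theta\mapsto\theta-\Lambda^{-1}F_n(\theta)$ is a $\frac12$-contraction of $U'$
into itself. Then $F_n$ has exactly one zero in $U'$, at distance at most
$2\nn{\Lambda^{-1}F_n(\theta_0)}=O_\PP(n^{-1/2})$ from $\theta_0$. Since $\tth$ is
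consistent, this zero is $\check\theta_n$ with probability tending to one. Now
\eqref{eq:jac} gives
$-F_n(\theta_0)=(\Lambda+o_\PP(1))(\check\theta_n-\theta_0)$. The theorem follows
from \eqref{eq:F0} and \eqref{eq:mle}.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:wend}}

\begin{proof}[Proof of Proposition~\ref{prop:wend}]
For $\kappa>0$ and $\nu\ge(d+1)/2+\kappa$, the function
$\phi_{\nu,\kappa}(\nn\cdot)$ has a continuous and strictly positive spectral
density on $\R^d$ (\cite{CH}, see also the proof of Proposition 6.1 in \cite{FH}).
Assumption~\ref{as:c}(1) follows by scaling.

For $0<r<1$, the substitution $u=x+(1-x)r$ gives
\begin{equation}\label{eq:wendrep}
 \phi_{\nu,\kappa}(r)=(1-r)^{\nu+\kappa}J(r),\qquad
 J(r)=\int_0^1u(u+r)^{\kappa-1}\,
 \frac{x^{\kappa-1}(1-x)^\nu}{\mathrm B(2\kappa,\nu+1)}\,dx .
\end{equation}
Let $\mathcal D=r\,d/dr$. For $j\ge1$ we have $0\le\mathcal D^ju\le u$ and
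$0\le\mathcal D^j(u+r)\le u+r$. Hence
$|\mathcal D^j[u(u+r)^{\kappa-1}]|\le C_j(u+r)^\kappa$, and every $\mathcal D^jJ$ is
bounded on $(0,1]$. It follows that $\psi(y)\coloneqq\phi_{\nu,\kappa}(e^y)$ is
bounded on $\R$ and has a bounded, $\gamma$-H\"older derivative. Now
$\phi_\theta(t)=\sigma^2\psi(\log t-\log\beta)$ for $t>0$, and
$\phi_\theta(0)=\sigma^2$. We conclude:
\begin{enumerate}[label=(\roman*)]
\item $\partial_k\phi_\theta(t)$ is bounded and $\gamma$-H\"older in $\theta$,
uniformly in $t\ge0$.
\item $\phi_\theta'(t)$ and $\partial_k\phi_\theta(t)$ are bounded and
$\gamma$-H\"older in $t\ge\Delta_\tau/2$, uniformly in $\theta$.
\end{enumerate}
The supports are uniformly bounded, so (i) gives parts (2) and (3) of
Assumption~\ref{as:c}.

An integration by parts shows that $\phi_{\nu,\kappa}(r)$ is a positive multiple of
$\int_r^1(u^2-r^2)^\kappa(1-u)^{\nu-1}du$. So $\phi_{\nu,\kappa}'<0$ on $(0,1)$, and
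$\partial\phi_\theta(t)/\partial\beta>0$ for $0<t<\beta$. With positive probability,
$\nn{e_1+\tau(X_1-X_2)}$ is smaller than every range in $\Theta$. If
$c_\theta-c_{\theta_0}$ is invisible, the value at the origin gives
$\sigma^2=\sigma_0^2$, and these lags then give $\beta=\beta_0$. If
$u_1\partial_1c_{\theta_0}+u_2\partial_2c_{\theta_0}$ is invisible, the same two
steps give $u_1=0$ and $u_2=0$.
\end{proof}

In all three examples, $\tilde\phi_{n,\theta}$ inherits property (i) and has
uniformly bounded support. To verify Assumption~\ref{as:a} it therefore suffices to
show that $\eps_n\to0$. We write $e\coloneqq\tilde\phi_{n,\theta_0}-\phi_{\theta_0}$.

\begin{proof}[Proof of Proposition~\ref{prop:nugget}]
Here $\eps_n\le|\delta_n|$, which gives sufficiency. The eigenvalues of $\Sigma_0$
lie in $[\lambda,C]$. So, for large $n$,
\[
 m_{n,1}(\theta_0)=\frac{\delta_n}{2n\sigma_0^2}
 \tr\big(\Sigma_0(\Sigma_0+\delta_n\Id)^{-2}\big)
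\]
equals $\delta_n$ times a factor in $[C^{-1},C]$. If \eqref{eq:target} holds, then
\eqref{eq:roots} and \eqref{eq:exp1} give
$m_n(\theta_0)=O_\PP(n^{-1/2}+|\delta_n|n^{-\gamma/2})$, and thus
$\delta_n=O(n^{-1/2})$. So \eqref{eq:side} holds, and Theorem~\ref{thm:main}(c)
gives $n^{1/2}\delta_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
The measure $\mu_{n,0}$ is the point mass at $0$, so there is no error at the
origin. For $t\ge\Delta_\tau$ and $t'\ge0$,
\[
 |\phi_\theta(t')-\phi_\theta(t)-\phi_\theta'(t)(t'-t)|\le C|t'-t|^{1+\gamma}.
\]
This follows from (ii) if $t'\ge\Delta_\tau/2$, and from boundedness otherwise.
Integration against $\mu_{n,t}$ gives $\eps_n\le Ch_n^{1+\gamma}$.

For the last statement, \eqref{eq:wendrep} and $J(1)>0$ show that
$\phi_{\nu,\kappa}''>0$ on some interval $(r_0,1)$ with $0<r_0<1$. Let
$\beta_0<\beta_*\coloneqq\min\{\Delta_\tau/r_0,1+\Delta_\tau\}$. Then
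$\phi_{\theta_0}$ is convex on a neighborhood of $[\Delta_\tau,\infty)$. For large
$n$, therefore, $e\ge0$ on $[\Delta_\tau,\infty)$. Also $\tS_{\theta_0}$ is
tridiagonal, because $v_i=i$ and $S_{i+2}-S_i\ge1+\Delta_\tau$.

Let $T_i=S_{i+1}-S_i$. The block of $\tS_{\theta_0}^{-1}$ with indices $i,i+1$ is
the inverse of a Schur complement. By tridiagonality this complement has
off-diagonal entry $\tilde\phi_{n,\theta_0}(T_i)\ge\phi_{\theta_0}(T_i)\ge0$, and its
determinant lies in $(0,\sigma_0^4]$. So
$[\tS_{\theta_0}^{-1}]_{i,i+1}\le-\phi_{\theta_0}(T_i)/\sigma_0^4$. Since
$W_{1,\theta_0}=\tS_{\theta_0}^{-1}/\sigma_0^2$ and $e(0)=0$,
\[
 -b_{n,1}\ge\frac{n-1}{n\sigma_0^6}\,\E\big[\phi_{\theta_0}(T_1)e(T_1)\big].
\]
Fix a non-degenerate compact interval in $(\Delta_\tau,\min\{\beta_0,1+2\tau\})$.
There $\phi_{\theta_0}$ and $\phi_{\theta_0}''$ are bounded away from zero. So is
the density of $T_1$, which is a convolution and hence lower semicontinuous. On the
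middle half of each interpolation cell in this interval, $e\ge h_n^2/C$. Hence
$|b_{n,1}|\ge h_n^2/C$. As $\gamma=1$, Theorem~\ref{thm:main}(c) completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Here $\gamma=1$. By (ii), the errors in $\phi_\theta$ and in $\partial_k\phi_\theta$
are $O(h_n)$ on $[\Delta_\tau,\infty)$, and they vanish at the origin. So
$\eps_n=O(h_n)$. Conversely, \eqref{eq:split} gives $|e(\nn s)|\le C\eps_n$ for
$s\in e_1+2\tau\mathcal Q$. Since $\phi_{\theta_0}'(\Delta_\tau)\neq0$, this yields
$\eps_n\ge h_n/C$.

All matrices involved have bounded spectral norm. With
$W^0_k=\Sigma_0^{-1}(\partial_k\Sigma_{\theta_0})\Sigma_0^{-1}$ we have
$|W_{k,\theta_0}-W_k^0|_\infty=O(h_n)$, and therefore
\[
 b_{n,k}=\frac1{2n}\sum_{i\neq j}\E\big[[W_k^0]_{ij}\,e(\nn{S_i-S_j})\big]+O(h_n^2).
\]
Only $O(n)$ terms are non-zero. We show that each of them is $O(h_n^2)$, uniformly.

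Condition on all points except $S_i=x$, which ranges over the cube
$K=v_i+\tau\mathcal Q$. Only boundedly many entries of $\Sigma_0$ and
$\partial_k\Sigma_{\theta_0}$ depend on $x$, and they are Lipschitz by (ii). Let
$w(x)$ be the product of $[W_k^0]_{ij}$ and the density of $S_i$. Then $w$ is
bounded and Lipschitz on $K$, with uniform constants.

Put $G(t)=\int_{\Delta_\tau}^te(t')\,dt'$. Since $\phi_{\theta_0}'$ is Lipschitz, the
integral of $e$ over a complete rounding cell is $O(h_n^3)$. Over part of a cell it
is $O(h_n^2)$. Only $O(1/h_n)$ cells contribute, so $|G|\le Ch_n^2$ on
$[\Delta_\tau,\infty)$. On $K$ we have $\nn{x-S_j}\ge\Delta_\tau$, and the Lipschitz
vector field
\[
 \Xi(x)=G(\nn{x-S_j})\,\frac{x-S_j}{\nn{x-S_j}}
\]
satisfies $\nn\Xi\le Ch_n^2$ and
$\operatorname{div}\Xi(x)=e(\nn{x-S_j})+O(h_n^2)$ a.e. By the divergence theorem,
\[
 \Big|\int_Kw\operatorname{div}\Xi\Big|
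 \le\int_{\partial K}|w|\,\nn\Xi+\int_K\nn{\nabla w}\,\nn\Xi\le Ch_n^2 .
\]
Thus $b_n=O(h_n^2)$, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:cauchy}}

\begin{proof}[Proof of Proposition~\ref{prop:cauchy}]
We have the mixture representation
\[
 c_\theta(s)=\int_0^\infty e^{-u\nn s^\varrho}w_\theta(u)\,du,\qquad
 w_\theta(u)=\frac{\sigma^2\beta^\alpha}{\Gamma(\alpha/\varrho)}\,
 u^{\alpha/\varrho-1}e^{-\beta^\varrho u}.
\]
The spectral density $p_u(f)$ of $e^{-u\nn s^\varrho}$ is an isotropic stable
probability density. It is positive and continuous in $(u,f)$. So
$\hat c_\theta=\int p_uw_\theta(u)\,du$, and restricting this integral to $[1,2]$
gives Assumption~\ref{as:c}(1).

If $g(s)=\int e^{-u\nn s^\varrho}v(u)\,du$ with $v$ integrable, then
\eqref{eq:split} holds with $g_1=0$ and $a=\hat c_\theta^{-1}\int p_uv(u)\,du$. For
each $f$, the number $a(f)$ is a weighted mean of $v/w_\theta$. Jensen's inequality
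and $\int p_u(f)\,df=1$ give
\begin{equation}\label{eq:mix}
 \nn g_{\theta,q}^q\le\int_0^\infty|v/w_\theta|^q\,w_\theta\,du .
\end{equation}
Let $\ell(u)=1+u+|\log u|$. The first and second derivatives of $\log w_\theta$ in
$\theta$ are bounded by $C\ell$. Also
$\sup_\theta\int e^{a_0\ell}w_\theta\,du<\infty$ for some $a_0>0$. So
\eqref{eq:mix} with $v=\partial_kw_\theta$ gives \eqref{eq:exp} on all of $\Theta$,
and with it Assumption~\ref{as:c}(2). If $U$ has radius $r$, then for
$\theta,\theta'\in U$,
\[
 |\partial_kw_\theta-\partial_kw_{\theta'}|
 \le C\nn{\theta-\theta'}\,\ell^2e^{Cr\ell}\,w_{\theta_0}.
\]
For $8Cr<a_0$, \eqref{eq:mix} gives \eqref{eq:holder} with $\gamma=1$.

An invisible function vanishes at the origin and along a sequence of lags tending
to infinity. As $t\to\infty$,
\begin{gather*}
 \log\varphi_\theta(t)=\log\sigma^2+\alpha\log\beta-\alpha\log t+o(1),\\
 \nabla\log\varphi_\theta(t)=\big(\sigma^{-2},\ \alpha/\beta,\ -\log(t/\beta)\big)+o(1).
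\end{gather*}
At the origin, $\varphi_\theta(0)=\sigma^2$. In both identifiability conditions, the
origin thus determines the first coordinate, the coefficient of $\log t$ the third,
and the constant term the second.

(a) Let $\alpha_*>0$ be half the smallest value of $\alpha$ in $\Theta$. For
$t\ge\Delta_\tau/2$, the function $\varphi_\theta''(t)$ and its first two derivatives
in $\theta$ are bounded by $Ct^{-2-\alpha_*}$. For large $n$, the cell
$[t_j,t_{j+1}]$ containing a point $t\ge\Delta_\tau$ has $t_j\ge t/2$. So the
interpolation error and its first two derivatives in $\theta$ are at most
\[
 Ch_n^2(1+t_j)^{2-d}t_j^{-2-\alpha_*}\le Ch_n^2\,t^{-d-\alpha_*}.
\]
They vanish at $t=0$. This envelope is summable over the cubes
$z+2\tau\mathcal Q$, $z\neq0$, which gives Assumption~\ref{as:a} with
$\eps_n=O(h_n^2)$.

(b) By the Schur product theorem, $\Sigma_\theta\succeq\lambda\Id$ implies
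$\tS_\theta\succeq\lambda\Id$. Multiplication by $T(\cdot/R_n)$ does not increase
$\nw\cdot$. On the spectral side it is convolution with a probability measure
$\mu_n$, so it does not increase $\nn\cdot_*$ either. The measures $\mu_n$ tend
weakly to the point mass at $0$. The set $\{\hat c_\theta\colon\theta\in\Theta\}$ is
compact in $L^1$, since $\theta\mapsto w_\theta$ is continuous in $L^1$. Hence
\[
 \sup_\theta\nn{\tilde c_{n,\theta}-c_\theta}_*
 \le\sup_\theta\nn{\hat c_\theta*\mu_n-\hat c_\theta}_{L^1}\to0,
\]
and Theorem~\ref{thm:cons} applies.
\end{proof}

\end{document}
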